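# Attainability and Its Limits: Short Proofs and a Counterexample for Equalized Odds

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor satisfies Equalized Odds when it is independent of the protected feature given the target. The main theorem of Tang and Zhang (2022), argued through the Krein–Milman theorem, asserts that stochastic regression attains this criterion non-trivially under three dependence assumptions. In this paper, we show that the theorem cannot be proved at its stated strength, because it is false. If the protected feature $A$ and the feature $X$ are independent and uniform on $[0,1]$, and the target is $A+X$ plus Laplace noise, then every fair predictor is independent of the data. We replace the theorem by a necessary and sufficient condition with a proof of a few lines, and we construct fair predictors explicitly in additive-noise models. We also give shorter, self-contained proofs of two other theorems of that paper: unattainability in linear non-Gaussian regression, under weaker assumptions, and attainability in binary classification, with a converse.

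## 1 Introduction

*Equalized Odds* (Hardt et al., 2016) asks that individuals with the same target value receive predictions with the same distribution, whatever their protected feature. A predictor that ignores its input always complies. The attainability problem is whether any other predictor does.

On the positive side, Hardt et al. (2016) obtain fair binary classifiers by randomized post-processing. Woodworth et al. (2017) treat jointly Gaussian data. Ritov et al. (2017) express fair randomization as linear constraints on Markov kernels, and also treat conditionally Gaussian scores.

On the negative side, Pinzón et al. (2021) give binary problems in which no classifier satisfying equal opportunity is more accurate than a constant. Van Rooyen (2026) gives an example with a binary observation in which the only fair rules ignore the data.

The closest work is Tang and Zhang (2022). Their Theorem 1 rules out fair linear predictors in a linear non-Gaussian model. Their main result, Theorem 3, asserts that randomization restores attainability for general continuous data. We know of no simpler published proof of the first and no earlier correction of the second. We make three contributions:

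- For linear prediction, we derive their unattainability theorem from one identity with separated variables. We also remove its differentiability assumptions (Theorem 1).
- For stochastic regression, we give the exact condition for attainability (Theorem 2). We use it to disprove their main theorem within their own linear model (Theorem 3), and to recover its conclusion under an additive-noise assumption (Theorem 4).
- For classification, we replace their geometric argument by a formula (Theorem 5). We also show that the conclusion of their main theorem does hold when the target has finitely many values (Theorem 6).

## 2 Preliminaries

In this section, we fix the terminology and then introduce the one tool used for stochastic prediction.

### 2.1 Fair and Non-trivial Predictors

Let $A$ be the protected feature, $X$ the remaining feature, and $Y$ the target, with domain $\mathcal Y\subseteq\mathbb R$. All functions and sets are Borel. A *predictor* is a $\mathcal Y$-valued variable $\widetilde Y$ drawn from a distribution that depends only on $(A,X)$, so that $\widetilde Y\perp Y\mid (A,X)$. We call it

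- *fair* if $\widetilde Y\perp A\mid Y$;
- *non-trivial* if it is not independent of $(A,X)$;
- *informative* if it is not independent of $Y$.

The first two notions are those used for regression by Tang and Zhang (2022). Every informative predictor is non-trivial.

### 2.2 Balanced Statistics

A bounded real statistic $g(A,X)$ is *balanced* if, for some function $\varphi$,

$$\mathbb E[g(A,X)\mid A,Y]=\varphi(Y)\quad\text{a.s.}\tag{1}$$

Constants are balanced, and so are affine functions of a balanced statistic. We call a random variable *non-constant* if it is not almost surely constant. The main text states and explains the results, and Appendix A contains the complete proofs.

## 3 Fairness in Regression

In this section, we begin with linear predictors. We then characterize attainability for stochastic predictors, show that it can fail, and give a class of models in which it holds.

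### 3.1 Unattainability with Linear Prediction

Consider the model of Tang and Zhang (2022), in which $H$ is unobserved and $A,E_X,E_H,E_Y$ are independent:

$$X=qA+E_X,\qquad H=bA+E_H,\qquad Y=cX+dH+E_Y.\tag{2}$$

Put $E=E_Y+dE_H$, and let $\widehat Y=\alpha A+\beta X$ with $\beta\ne0$.

**Theorem 1 (Unattainability in the Linear Non-Gaussian Model).** *Let $c\neq0$ and $qc+bd\ne0$. Suppose that $E_X$ and $E$ have positive continuous densities on $\mathbb R$, and that $A$ is not concentrated on an arithmetic progression. If $\widehat Y\perp A\mid Y$, then both $E_X$ and $E$ are Gaussian.*

This contains their Theorem 1, in which $A$ is continuous and the two noise log-densities are three times differentiable. It also covers Laplace noise. The assumption on $A$ cannot be dropped (Appendix B).

After a rescaling, fairness forces the log-densities $F$ and $G$ of the two noises to satisfy $sF''(u)=rG''(v)$, with constants $s+r\ne0$. Since $u$ and $v$ vary separately, both sides are constant, and Gaussianity follows.

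### 3.2 Regression with Stochastic Prediction

The main theorem of Tang and Zhang (2022) makes the following assertion.

**Claim (their Theorem 3).** *Suppose that $A,X,Y$ are continuous with a known joint law, that $p_{X|AY}$ is finite, and that $Y\not\perp A$, $Y\not\perp X$ and $Y\not\perp X\mid A$. Then some conditional density $p_{\widetilde Y|AX}$ defines a non-trivial fair predictor.*

We first determine exactly when this conclusion holds.

**Theorem 2 (Condition for Attainability with Stochastic Prediction).** *Let $\mathcal Y$ contain at least two points. A non-trivial fair predictor exists if and only if a non-constant balanced statistic exists. If $Y$ is continuous, the predictor can be given a bounded conditional density that is positive on $\mathcal Y$. If $\varphi(Y)$ in Equation 1 is non-constant, the predictor can also be taken informative.*

The predictor tosses a coin whose bias is the statistic, rescaled to $[0,1]$, and draws from one of two fixed distributions. A question about conditional densities thus becomes a question about a single bounded function.

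### 3.3 Unattainability with Stochastic Prediction

Fix $L,\sigma>0$, and take independent variables $A,X,E$ with

$$A\sim U[0,L],\qquad X\sim U[0,1],\qquad E\sim\mathrm{Laplace}(0,\sigma),\qquad Y=A+X+E.\tag{3}$$

This is Equation 2 with $q=0$ and $b=c=d=1$, where $E_Y$ and $-E_H$ are exponential with mean $\sigma$.

**Theorem 3 (A Threshold for Attainability).** *For all $L,\sigma>0$, the model in Equation 3 satisfies every assumption of the Claim. Moreover:*

1. *if $L\ge1$, every fair predictor is independent of $(A,X,Y)$;*
2. *if $L<1$, an informative fair predictor exists.*

*In particular, the Claim is false.*

The obstruction comes from the exponential tails of the noise. Within the group $A=a$, the law of $X$ given $Y=y$ changes with $y$ only on the window $a<y<a+1$. A fair predictor must respond to $y$ identically in all groups, so it can respond only where all the windows overlap. When $L\geq1$ they have no common point.

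The example is regular: the joint density is bounded, continuous and positive on $[0,L]\times[0,1]\times\mathbb R$. The noise level $\sigma$ may be arbitrarily small.

### 3.4 Attainability under Additive Noise

Theorem 3 shows that the Claim needs a further assumption. The following one suffices, and it yields an explicit predictor.

**Theorem 4 (Attainability under Additive Noise).** *Suppose that some real function $R$ of $(A,X)$ satisfies*

$$R=\tau(Y)+N,\qquad N\perp Y\mid A,$$

*where $\tau(Y)$ is non-constant. Suppose also that $P(|N|\le K\mid A)\ge 3/4$ a.s. for some finite $K>0$. Then an informative fair predictor exists. For continuous $Y$, the conclusion of the Claim holds.*

The noise may have a different law in every group, and it need not have any moments. The bound on $N$ is automatic if $A$ has finitely many values or if $N\perp A$.

For instance, jointly Gaussian data satisfy $X=\mu+\gamma A+\delta Y+N$ with $N\perp(A,Y)$. The assumption $Y\not\perp X\mid A$ gives $\delta\neq0$, so $R=X-\mu-\gamma A$ qualifies. The Claim is therefore true for Gaussian data, in agreement with Woodworth et al. (2017).

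## 4 Fairness in Classification

In this section, we apply the same idea to binary post-processing and then to an arbitrary finite set of labels.

### 4.1 Post-processing a Binary Classifier

Let $\mathcal Y=\{0,1\}$, with $0<P(Y=1\mid A)<1$ a.s. so that the group-wise rates are defined. For a classifier $\widehat Y$, write

$$\gamma_{ay}=P(\widehat Y=1\mid A=a,Y=y),\qquad \Delta_a=\gamma_{a1}-\gamma_{a0}.$$

A *post-processing* of $\widehat Y$ is a randomized function of $(A,\widehat Y)$.

**Theorem 5 (Attainability by Post-processing).** *The classifier $\widehat Y$ has an informative fair post-processing if and only if $|\Delta_A|\ge\epsilon$ a.s. for some $\epsilon>0$. In that case one is given by*

$$P(\widetilde Y=1\mid A,\widehat Y)=\frac12+\frac{\epsilon}{2}\cdot\frac{\widehat Y-\gamma_{A0}}{\Delta_A}.\tag{4}$$

The attainability theorem for classification in Tang and Zhang (2022, Section 4.2.2) assumes that $\widehat Y$ is non-trivial, which their proof takes to mean this uniform gap. The "if" direction is therefore their theorem. The converse shows that the gap is necessary.

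### 4.2 Finitely Many Labels

**Theorem 6 (Attainability for a Finite Target).** *Suppose that $Y$ takes $n$ values, where $2\le n<\infty$, and that $X$ is real with a conditional density given $(A,Y)$. Then a non-trivial fair predictor exists.*

This is the finite-target version of the Claim, and it needs none of the dependence assumptions. However, the predictor we construct is independent of $Y$. Non-triviality alone therefore guarantees no predictive value.

## 5 Further Discussions

In this section, we locate the gap in the original argument and then compare our proofs with earlier ones.

### 5.1 The Gap in the Extreme-Point Argument

Tang and Zhang (2022, Appendix A.3) take a compact set $\mathcal K$ of bounded non-negative solutions $f(a,x,\tilde y)$ of the fairness constraints. They argue that a trivial solution $f_0(\tilde y)$ is never an extreme point of $\mathcal K$. For this they assume that $\mathcal K$ contains $2f_0\mathbf 1_{\{\tilde y\le0\}}$ and $2f_0\mathbf 1_{\{\tilde y>0\}}$ whenever it contains $f_0$.

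One of these two functions has twice the supremum norm of $f_0$. By iteration, a compact set with this property contains no non-zero trivial solution. Yet trivial solutions are the only ones offered to show that $\mathcal K$ is non-empty. In addition, the final normalization divides by a function of $(a,x)$, which need not preserve fairness. By Theorem 3, these steps cannot be repaired under the stated assumptions.

### 5.2 Relation to Previous Proofs

In Theorem 1, the idea of taking a mixed derivative of the log-density is Tang and Zhang's. The simplification is to write the model symmetrically and separate the variables at once. This removes their factorization lemma, the third derivative and the three-way case analysis.

Fairness in that model says that $Y$ is sufficient for the location parameter $a$. The theorem is thus related to the characterizations of the normal law by Kelker and Matthes (1970) and Eberl (1983). Our proof uses no such characterization.

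The other ingredients are classical:

- The linear form of the fairness constraint appears in Hardt et al. (2016) and Ritov et al. (2017).
- The Fourier step in the first part of Theorem 3 verifies bounded completeness in the sense of Lehmann and Scheffé (1950).
- Division by a characteristic function, and inversion of Laplace noise by a second derivative, come from deconvolution (Stefanski and Carroll, 1990).
- The ratio in Equation 4 is the unbiased estimator familiar from randomized response (Warner, 1965).

### 5.3 Limitations

Our constructions establish existence and are not designed to minimize loss. We do not revisit Tang and Zhang's general conditions for deterministic prediction or their comparison of in-processing with post-processing.

## 6 Conclusion

Non-trivial attainability of Equalized Odds is equivalent to the existence of one non-constant balanced statistic. The assumptions of Tang and Zhang's main theorem do not guarantee such a statistic, even in a linear model with arbitrarily small noise. For additive-noise scores and binary post-processing, the statistic can be written down directly. A natural next question is which other noise laws in Equation 2 admit an informative fair predictor.

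## Appendix A. Proof for Theorems

### A.1 Proof for Theorem 1

Put $Z=(c/\beta)\widehat Y$, $U=cE_X$, $s=c(q+\alpha/\beta)$ and $r=bd-c\alpha/\beta$. Then

$$Z=sA+U,\qquad Y-Z=rA+E,\qquad s+r=qc+bd\ne0.$$

Let $F=\log p_U$ and $G=\log p_E$. Given $A=a$, the pair $(Z,Y)$ has density $\exp\{F(z-sa)+G(y-z-ra)\}$.

Since $Z\perp A\mid Y$, the ratio of the values of this density at $(z+w,y)$ and $(z,y)$ does not depend on $a$. This holds almost everywhere, and hence, by continuity, for all $z,y,w$ and all $a$ in the support of $A$. Taking logarithms, whenever $h$ is a difference of two support points,

$$D_w(u+sh,v+rh)=D_w(u,v)\quad\text{for all }u,v,w,\tag{5}$$

where $D_w(u,v)=F(u+w)-F(u)+G(v-w)-G(v)$.

The numbers $h$ satisfying Equation 5 form a closed subgroup of $\mathbb R$. By the assumption on $A$, this subgroup is not of the form $\delta\mathbb Z$, so it is $\mathbb R$.

Suppose first that $F$ and $G$ are twice differentiable. Differentiating Equation 5 in $w$ at $0$, and then in $h$ at $0$, gives

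$$sF''(u)=rG''(v)\quad\text{for all }u,v.$$

So $sF$ and $rG$ are polynomials of degree at most two with the same quadratic coefficient $\lambda$.

Neither $F$ nor $G$ is affine, because $e^F$ and $e^G$ are integrable on $\mathbb R$. Since $(s,r)\ne(0,0)$, this forces $\lambda\neq0$. Hence $s,r\ne0$, both $F$ and $G$ are quadratic, and both noises are Gaussian. This already proves Tang and Zhang's statement.

If $F$ and $G$ are only continuous, let $\eta$ be a smooth probability density with compact support. Replace $(u,v)$ by $(u-t,v-t)$ in Equation 5 and integrate against $\eta(t)$. Equation 5 then holds for the smooth functions $F*\eta$ and $G*\eta$. As above, $s(F*\eta)$ and $r(G*\eta)$ are polynomials of degree at most two with the same quadratic coefficient. This property passes to the pointwise limits $sF$ and $rG$ as the support of $\eta$ shrinks to $0$, and the preceding paragraph applies. ∎

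### A.2 Proof for Theorem 2

For a predictor $\widetilde Y$ and a set $B\subseteq\mathcal Y$, put $g_B(A,X)=P(\widetilde Y\in B\mid A,X)$. Since $\widetilde Y\perp Y\mid(A,X)$,

$$P(\widetilde Y\in B\mid A,Y)=\mathbb E[g_B(A,X)\mid A,Y].$$

Thus $\widetilde Y$ is fair exactly when every $g_B$ is balanced. It is non-trivial exactly when some $g_B$ is non-constant. This proves necessity.

Conversely, let $g$ be a non-constant balanced statistic, rescaled affinely to take values in $[0,1]$. Choose distinct probability laws $\rho_0,\rho_1$ on $\mathcal Y$, and draw $\widetilde Y$ from $(1-g)\rho_0+g\rho_1$. Then

$$g_B=\rho_0(B)+\big(\rho_1(B)-\rho_0(B)\big)g$$

is balanced for every $B$, and non-constant whenever $\rho_1(B)\ne\rho_0(B)$. For such $B$, the probability $P(\widetilde Y\in B\mid Y)$ is non-constant if $\varphi(Y)$ is.

If $Y$ is continuous, then $\mathcal Y$ has positive Lebesgue measure. We may therefore take $\rho_0,\rho_1$ to have bounded densities that are positive on $\mathcal Y$. ∎

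### A.3 Proof for Theorem 3

Let $k(t)=e^{-|t|/\sigma}/(2\sigma)$ be the density of $E$. Its Fourier transform is $1/(1+\sigma^2\omega^2)$. With $m=\mathbf 1_{[0,1]}*k>0$, Bayes' rule gives

$$p_{X|AY}(x\mid a,y)=\frac{k(y-a-x)}{m(y-a)}\le e^{1/\sigma},\qquad 0\le x\le1.\tag{6}$$

Also $\mathrm{Cov}(Y,A)=L^2/12$ and $\mathrm{Cov}(Y,X)=\mathrm{Cov}(Y,X\mid A)=1/12$. So the assumptions of the Claim hold.

For bounded $g$, let $g_a$ be $g(a,\cdot)$ extended by zero outside $[0,1]$. Then

$$M_a(y):=\mathbb E[g(A,X)\mid A=a,Y=y]=\frac{(g_a*k)(y-a)}{m(y-a)},\tag{7}$$

and the right-hand side is continuous in $y$.

**The case $L\ge1$.** Let $g$ be balanced. The density of $(A,Y)$ is positive on $[0,L]\times\mathbb R$. By Fubini's theorem, there is a set $S\subseteq[0,L]$ of full measure such that $M_a=\varphi$ almost everywhere for each $a\in S$. These continuous functions $M_a$ therefore coincide everywhere, and we take $\varphi$ to be their common value.

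For $y\ge a+1$, the density in Equation 6 is proportional to $e^{x/\sigma}$, so it does not depend on $y$. For $y\le a$, it is proportional to $e^{-x/\sigma}$ and again does not depend on $y$. Hence, for each $a\in S$, the function $\varphi$ is constant on $[a+1,\infty)$ and on $(-\infty,a]$.

Let $a\to0$ and $a\to L$ within $S$. By continuity, $\varphi$ is constant on $[1,\infty)$ and on $(-\infty,L]$. Since $L\ge1$, these half-lines meet, so $\varphi$ equals a constant $C$.

Equation 7 now gives $(g_a-C\mathbf 1_{[0,1]})*k=0$ for $a\in S$. The Fourier transform of $k$ has no zeros, so the integrable function $g_a-C\mathbf 1_{[0,1]}$ has Fourier transform zero and vanishes almost everywhere. Thus $g(A,X)=C$ a.s.

By Theorem 2, every fair predictor is independent of $(A,X)$. Since $\widetilde Y\perp Y\mid(A,X)$, it is also independent of $(A,X,Y)$.

**The case $L<1$.** Choose a smooth $\varphi\not\equiv0$ with compact support in $(L,1)$. For $a\in[0,L]$, put $w_a(t)=\varphi(a+t)m(t)$. This function has compact support in $(L-a,1-a)\subseteq(0,1)$. On $(0,1)$,

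$$m(t)=1-\tfrac12e^{-t/\sigma}-\tfrac12e^{-(1-t)/\sigma}.$$

So $w_a$ is smooth, and

$$g(a,x)=w_a(x)-\sigma^2w_a''(x)$$

is bounded uniformly in $(a,x)$. Taking Fourier transforms gives $g_a*k=w_a$, so $M_a=\varphi$ by Equation 7.

Thus $g$ is balanced. Since $Y$ has a positive density, $\varphi(Y)$ is non-constant, and hence so is $g$. Theorem 2 supplies an informative fair predictor. ∎

### A.4 Proof for Theorem 4

Take distinct points $t_0,t_1$ in the support of $\tau(Y)$. Choose $0<\omega\le1/K$ with $\omega|t_1-t_0|<2\pi$. Then $e^{i\omega\tau(Y)}$ is non-constant.

Put $\chi(A)=\mathbb E[e^{i\omega N}\mid A]$. Since $\cos(\omega N)\ge1/2$ when $|N|\le K$,

$$\operatorname{Re}\chi(A)\ge\tfrac34\cdot\tfrac12-\tfrac14=\tfrac18\quad\text{a.s.}$$

Hence $W=e^{i\omega R}/\chi(A)$ is a function of $(A,X)$ with $|W|\le8$. Because $N\perp Y\mid A$,

$$\mathbb E[W\mid A,Y]=e^{i\omega\tau(Y)}.$$

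The real and imaginary parts of $W$ are therefore balanced, and at least one has a non-constant conditional mean. Apply Theorem 2. ∎

### A.5 Proof for Theorem 5

If $|\Delta_A|\ge\epsilon$, the right-hand side of Equation 4 lies in $[0,1]$, because $|\widehat Y-\gamma_{A0}|\le1$. Since $\mathbb E[\widehat Y\mid A,Y]=\gamma_{A0}+\Delta_AY$,

$$P(\widetilde Y=1\mid A,Y)=\frac{1+\epsilon Y}{2}.$$

So $\widetilde Y$ is fair and informative.

Conversely, let $\widetilde Y$ be an informative fair post-processing, and put $\beta_a^{(j)}=P(\widetilde Y=1\mid A=a,\widehat Y=j)$. Its true and false positive rates differ by the same number $\delta\neq0$ in almost every group. This difference equals $(\beta_A^{(1)}-\beta_A^{(0)})\Delta_A$, so $|\Delta_A|\ge|\delta|$ a.s. ∎

### A.6 Proof for Theorem 6

The conditional law of $X$ given $A$ has no atoms. Its quantiles therefore define a function $J$ of $(A,X)$ that is uniform on $\{1,\dots,n+1\}$ given $A$.

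The matrix $T(a)$ with entries $P(J=j\mid A=a,Y=y)$ has $n$ rows and $n+1$ columns, so its kernel contains a unit vector $v(a)$. For a Borel choice, normalize the first non-zero column of the projection $\lim_{\ell\to\infty}(I+\ell\,T(a)^{\top}T(a))^{-1}$ onto that kernel.

The statistic $g=v_J(A)$ satisfies $|g|\le1$, $\mathbb E[g\mid A,Y]=0$ and $\mathbb E[g^2]=1/(n+1)$. It is therefore balanced and non-constant, and Theorem 2 applies. ∎

## Appendix B. An Example with a Discrete Protected Feature

Theorem 1 can fail when $A$ is concentrated on an arithmetic progression, even with smooth positive noise densities. Let $A$ be non-constant and integer-valued, for instance binary. In Equation 2, take $q=b=c=d=1$, let $E$ be standard Gaussian, and let

$$p_{E_X}(u)\propto\exp\{-u^2/2+\cos2\pi u\}.$$

Given $A=a$, the density of $(X,Y)$ is proportional to

$$\exp\Big\{-\frac{x^2}{2}-\frac{(y-x)^2}{2}+\cos2\pi x\Big\}\cdot\exp\{ay-a^2\}.$$

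The second factor does not involve $x$, so the law of $X$ given $(A,Y)$ does not depend on $A$. Hence $\widehat Y=X$ is fair, although $E_X$ is not Gaussian.
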